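\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sqr}{\hfill$\square$}

\title{A Smoothed Predictor Corrector Method with Mesh-Independent Average Iteration Count for Model Predictive Control under a Second Order Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model predictive control (MPC) the sampling period $h$ is often also the discretization step, so faster sampling produces a larger and, with state constraints, worse conditioned problem. This paper shows that the average number of Newton steps per sample can nevertheless stay bounded as $h\to0$. We treat Euler discretizations of control-affine problems with a fixed prediction time, quadratic input cost, input bounds and linearly penalized state constraints. We assume a strong second order condition, which is automatic for linear plants with convex data, a bounded closed-loop state, and a bounded disturbance of bounded variation per unit time. No constraint qualification or strict complementarity is needed. Once initialized accurately, a smoothed predictor-corrector method returns at every sample an input sequence whose cost is within $O(h)$ of a local minimum. Its average number of Riccati recursions per sample can be tuned arbitrarily close to one, although a single sample may need of order $h^{-1/2}$. Hard state constraints are covered as long as the sum of their multipliers stays bounded and a second order condition holds uniformly at the iterates. The proof charges the extra steps to a discrete Hamiltonian of the closed loop.
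\end{abstract}

\section{Introduction}
Real-time methods for model predictive control (MPC) follow the solution of an optimal control problem (OCP) as the measured state moves, taking few iterations per sample. The semismooth predictor-corrector (SSPC) method of Liao-McPherson, Nicotra and Kolmanovsky \cite{sspc} does so with linear systems only. Its analysis requires a small parameter change between samples, and the natural way to obtain one is to sample faster.

This remedy has a cost. In the spacecraft example of \cite{sspc}, as in much of MPC practice, the sampling period $h$ is also the integration step of the OCP. For a fixed prediction time $T$ there are $N=T/h$ stages. As $h$ decreases, the gradients of neighbouring state constraints become nearly parallel, and the active set may change at every sample. The parameter step shrinks, but the region in which Newton's method converges may shrink too. It is therefore not clear that fast sampling ever makes a few linear solves per sample sufficient.

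Tracking and stability results such as \cite{diehl,zavala,euler,tdo,zanelli} concern a fixed nonlinear program and rely on strong regularity or a similar property. The methods of \cite{kj,kung} dispense with the linear independence constraint qualification (LICQ), again for a fixed program, and solve quadratic subproblems. Estimates that are uniform in the mesh are available for control constraints \cite{lipschitz,hu}, and a continuous-time semismooth Newton method is analyzed locally in \cite{jones}. In general, however, the iteration counts of active set Newton methods can grow under refinement \cite{ph}.

For convex problems, interior point theory guarantees accuracy $O(h)$ after $O(\sqrt N\log N)$ Newton steps from a well centred start \cite{nn}. Wang and Boyd \cite{wb} observed that a few warmstarted steps with a fixed barrier parameter control well. Feller and Ebenbauer \cite{fe} proved stability of a relaxed barrier scheme for linear plants with any number of steps per sample, and continuous-time barrier tracking is studied in \cite{fazlyab}. We know of no earlier bound, independent of the mesh, on the number of steps needed to keep a state-constrained OCP solved to the order of its discretization.

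In this paper we prove such a bound in an averaged form. We smooth the complementarity conditions at a level proportional to $h^2$ and choose the predictor step adaptively. Let $r$ be a small tuning constant. Under a second order condition, and while the state stays in a compact set, $K$ closed-loop samples require at most
\begin{equation*}
K+Cr\,[K+N(1+V)]
\end{equation*}
Riccati recursions, where $V$ is the variation of a bounded disturbance and $C$ does not depend on $N$. Every sample is solved to within $Ch/r^3$ of a local minimum. With penalized state constraints, as in \cite{sspc}, nothing is assumed about constraint gradients, the order of the constraints, or the number of constrained arcs. Nothing is assumed about the variation of the applied input either. This addresses, for a smoothed variant of SSPC, three directions proposed in \cite{sspc}: removing the LICQ, adapting the step size, and closing the loop.

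The local estimates adapt the self-concordance calculus of \cite{nn}. Counting steps by the change in slope of a value function is familiar from regularization paths \cite{giesen}, and here it gives $O(\sqrt N)$ steps per sample. The improvement to $O(1)$ uses the fact that the parameter is moved by the optimizer's own first input. The resulting inequality resembles the energy estimates for implicit Euler steps along gradient flows \cite{nsv}.

The paper is organized as follows. Section~\ref{s:prob} states the problem and Section~\ref{s:bar} introduces the smoothing. Section~\ref{s:steps} derives the steps. Section~\ref{s:alg} gives the algorithm and the main theorem. Section~\ref{s:ex} shows by example why the bound is an average, and Section~\ref{s:con} concludes. The proofs are in the appendix.

\section{Problem formulation and second order conditions}\label{s:prob}
Let $f(\xi,v)=f_0(\xi)+G(\xi)v$ and $\ell(\xi,v)=\ell_0(\xi)+\frac12v^TRv$ with $R\succ0$. Let $U=[-1,1]^{n_u}$, fix $T>0$ and set $h=T/N$. We consider the OCP
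\begin{subequations}\label{eq:ocp}
\begin{gather}
\underset{u\in U^N}{\mathrm{min.}}\quad F(u,p)+\rho h\sum_{i=1}^N\sum_{j=1}^{n_c}\max(0,c^j(\xi_i)),\\
F(u,p)=\ell_f(\xi_N)+h\sum_{i=0}^{N-1}\ell(\xi_i,u_i),\\
\xi_0=p,\qquad \xi_{i+1}=\xi_i+hf(\xi_i,u_i).
\end{gather}
\end{subequations}
Here $\rho\in(0,\infty]$, and $\rho=\infty$ means that the constraints $c^j(\xi_i)\le0$ are hard. We write $J(u,p)$ for the objective, with value $+\infty$ at infeasible points. Let $\cP$ be a compact convex set of states and $Z=U^N\times\{p~|~\mathrm{dist}(p,\cP)\le1\}$.

\begin{ass}\label{a:smooth}
One compact set contains all predicted states $\xi_i$, for all $N$ and all $(u,p)\in Z$. The functions $f_0,G,\ell_0,\ell_f$ and $c=(c^j)$ are $\mathcal C^3$ near this set.
\end{ass}

At sample $k$ the controller computes a sequence $u^k$ and applies its first element. The closed loop is
\begin{equation}\label{eq:loop}
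p_{k+1}=p_k+hf(p_k,u_0^k)+hw_k,\qquad |w_k|\le\bar w.
\end{equation}
A plant $\dot\xi=f(\xi,v)+w(t)$ with held input has this form, with $w_k$ equal to the mean of $w$ over the period plus $O(h)$. Operator commands can be included as states with zero model dynamics.

The second order condition is imposed on the continuous-time problem, so it does not involve $h$. For $\rho<\infty$ let
\begin{equation*}
H(\xi,v,\pi,\nu)=\ell(\xi,v)+\nu^Tc(\xi)+\pi^Tf(\xi,v).
\end{equation*}
A \emph{KKT point} consists of Lipschitz functions $\xi,\pi$ and measurable functions $u,\nu$ on $[0,T]$ such that, almost everywhere,
\begin{gather*}
\dot\xi=f(\xi,u),\quad -\dot\pi=\nabla_\xi H,\quad u=\arg\min_{v\in U}H(\xi,v,\pi,\nu),\\
0\le\nu^j\le\rho,\qquad \nu^jc^j(\xi)=\rho\max(0,c^j(\xi)),
\end{gather*}
and $\pi(T)=\nabla\ell_f(\xi(T))$. For $v\in L^2$ let $\zeta$ solve $\dot\zeta=\nabla_\xi f\,\zeta+Gv$ with $\zeta(0)=0$, and put
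\begin{equation*}
Q(v)=\zeta(T)^T\nabla^2\ell_f\,\zeta(T)+\int_0^T\begin{bmatrix}\zeta\\ v\end{bmatrix}^T\nabla^2_{(\xi,v)}H\begin{bmatrix}\zeta\\ v\end{bmatrix}dt.
\end{equation*}

\begin{ass}\label{a:sosc}
(Strong second order condition) We have $\rho<\infty$. At every KKT point with $\xi(0)\in\cP$, $Q(v)>0$ for all nonzero $v\in L^2$ such that $v^j\,\partial H/\partial v^j=0$ almost everywhere for each $j$.
\end{ass}

Assumption~\ref{a:sosc} holds for every finite $\rho$ if $f$ is linear and $\ell_0,\ell_f,c^j$ are convex. The multipliers $\nu$ need not be unique.

\section{Some concepts from barrier methods}\label{s:bar}
Write $z=(u,p)$ and $d=(\delta u,\delta p)$, with the norm
\begin{equation*}
\|d\|^2=h\textstyle\sum_i|\delta u_i|^2+|\delta p|^2 .
\end{equation*}
Number all scalar constraints of \eqref{eq:ocp} as $c_a(z)\le0$, $a=1,\dots,q$, where $q=(2n_u+n_c)N$. Let $S$ index the state constraints. The others are the input bounds $\pm u_i^j-1\le0$. Set $\kappa_a=\rho h$ on $S$ and $\kappa_a=\infty$ otherwise. Then $J=F+\sum_a\chi_a(c_a)$, where $\chi_a(c)=\kappa_a\max(0,c)$ and $\infty\cdot0=0$.

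Consider one constraint and drop its index. With a slack $s$ and a multiplier $\lambda$, a semismooth method imposes $\min(\lambda,s-c)=\min(\kappa-\lambda,s)=0$. We impose instead $\lambda(s-c)=(\kappa-\lambda)s=\mu>0$. Thus $\lambda\in(0,\kappa)$ is determined by
\begin{equation}\label{eq:lam}
c=\frac{\mu}{\kappa-\lambda}-\frac\mu\lambda ,
\end{equation}
where $c<0$ is required if $\kappa=\infty$. This $\lambda$ attains the supremum in
\begin{equation}\label{eq:psi}
\psi(c)=\sup_{0<\lambda<\kappa}\Big\{\lambda c+\mu\ln\frac\lambda\mu+\mu\ln\Big(1-\frac\lambda\kappa\Big)\Big\}.
\end{equation}
For $\kappa=\infty$ we get the barrier $\psi(c)=-\mu-\mu\ln(-c)$.

Let $\omega=(\lambda^{-2}+(\kappa-\lambda)^{-2})^{-1/2}$. Then $\omega\le\min(\lambda,\kappa-\lambda)$ and $|d\omega/d\lambda|\le1$, so differentiating \eqref{eq:lam} gives
\begin{equation}\label{eq:sc}
\psi'=\lambda,\quad \psi''=\frac{\omega^2}\mu,\quad |\psi'''|\le\frac{2\omega^3}{\mu^2},\quad \Big|\frac{d\,\omega^{-1}}{dc}\Big|\le\frac1\mu .
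\end{equation}
The last bound yields $\omega(c+s)\ge\omega/(1+\omega|s|/\mu)$. Integrating $\psi''$ twice,
\begin{equation}\label{eq:lower}
\psi(c+s)\ge\psi(c)+\lambda s+\mu\,\varphi(\omega|s|/\mu),
\end{equation}
where $\varphi(t)=t-\ln(1+t)\ge t^2/(2+2t)$. From $\omega\le\min(\lambda,\kappa-\lambda)$ and \eqref{eq:lam} we also have, for every $c'\in\reals$,
\begin{equation}\label{eq:gap}
\chi(c')-\lambda c'\ge\omega|c'|,\qquad \chi(c)-\lambda c\le\mu .
\end{equation}

The smoothed objective is $\Phi=F+\sum_a\psi_a(c_a)$. Its domain consists of the points of $Z$ that satisfy all hard constraints strictly. At such a point we define a local norm and a residual,
\begin{gather*}
\|d\|_z^2=\frac{\|d\|^2}{\mu}+\sum_a t_a(d)^2,\qquad t_a(d)=\frac{\omega_aDc_a(z)[d]}{\mu},\\
\res(z)=\max\{D\Phi(z)[d]/\mu~|~\delta p=0,\ \|d\|_z\le1\}.
\end{gather*}
We also write $X(d)=\sum_a\omega_a|Dc_a(z)[d]|$, and $L=F+\sum_a\lambda_ac_a$ for the Lagrangian with the multipliers frozen at $z$. Then
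\begin{equation}\label{eq:hess}
D\Phi=DL,\quad D^2\Phi[d,d]=D^2L[d,d]+\mu\textstyle\sum_at_a(d)^2
\end{equation}
at $z$. From now on the smoothing level is tied to the sampling period through a small constant $r>0$:
\begin{equation}\label{eq:scale}
\mu=h^2/r^3,\qquad h\le r^6 .
\end{equation}

\section{The predictor and corrector steps}\label{s:steps}
The following property takes the place of strong regularity.

\begin{dfn}
Fix $\alpha\in(0,1]$ and $M\ge1$. A point $z$ in the domain of $\Phi$ is \emph{regular} if $p\in\cP$, $\sum_{a\in S}\lambda_a\le M$, and
\begin{equation}\label{eq:reg}
D^2L[d,d]+MX(d)^2\ge\alpha\|d\|^2\quad\text{whenever }\delta p=0 .
\end{equation}
\end{dfn}

\begin{thm}\label{t:reg}
Under Assumptions~\ref{a:smooth} and~\ref{a:sosc} there are $\alpha$ and $M$ such that, for all small $r$ and all $h,\mu$ satisfying \eqref{eq:scale}, every point with $p\in\cP$ and $\res(z)\le1/2$ is regular.
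\end{thm}
\begin{proof}
See appendix.
\end{proof}

Given $z=(u,p)$ and a target $p^+\in\cP$, linearizing $\nabla_u\Phi=0$ gives two systems with the same matrix,
\begin{subequations}\label{eq:pc}
\begin{align}
\text{Predictor:}&\quad\nabla^2_{uu}\Phi\,\delta u^{\rm p}=-\nabla^2_{up}\Phi\,(p^+-p),\\
\text{Corrector:}&\quad\nabla^2_{uu}\Phi\,\delta u^{\rm c}=-\nabla_u\Phi .
\end{align}
\end{subequations}
Since $\Phi$ is the cost of an OCP without inequality constraints, one Riccati recursion with two right-hand sides solves both in $O(N)$ operations \cite{db}. With $d^{\rm p}=(\delta u^{\rm p},p^+-p)$, the step is
\begin{equation}\label{eq:step}
d=(\delta u^{\rm c},0)+\theta d^{\rm p},\qquad\theta=\frac{r}{\max(r,\|d^{\rm p}\|_z)} .
\end{equation}
The norm is evaluated by one linearized simulation. We call the step \emph{truncated} if $\theta<1$.

\begin{prp}\label{p:step}
Let Assumption~\ref{a:smooth} and \eqref{eq:scale} hold. There is $C_0$, independent of $h$, $r$ and $\rho$, with the following property for all small $r$. If $z$ is regular and $\res(z)\le C_0r^2$, then $\nabla^2_{uu}\Phi\succ0$, the point $z+d$ lies in the domain of $\Phi$, and
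\begin{equation*}
\|d\|_z\le2r,\qquad \res(z+d)\le C_0r^2 .
\end{equation*}
A truncated step satisfies $\|d\|_z\ge r/2$.
\end{prp}
\begin{proof}
See appendix.
\end{proof}

\section{A path-following algorithm in closed loop}\label{s:alg}
Algorithm~\ref{alg} repeats the step until it reaches the new measurement. Its output is $z_k=(u^k,p_k)$, and $n_k$ denotes the number of Riccati recursions it uses at sample $k$.

\begin{algorithm}[H]
\caption{Smoothed predictor-corrector, sample $k$}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE $r$, $z_{k-1}$, $p_k$
\ENSURE $z_k$
\STATE $z\gets z_{k-1}$, $p^+\gets p_k$
\REPEAT
\STATE Solve \eqref{eq:pc} and compute $\theta$ and $d$ from \eqref{eq:step}
\STATE $z\gets z+d$
\UNTIL{$\theta=1$}
\RETURN $z$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:main}
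Let Assumption~\ref{a:smooth} hold and fix $\alpha,M,\bar w$. There are $\bar r,C>0$, independent of $N$, $K$, $r$ and $\rho$, with the following property. Let $r\le\bar r$, let \eqref{eq:scale} hold, and let $\res(z_0)\le C_0r^2$. Run Algorithm~\ref{alg} in the loop \eqref{eq:loop} for $K$ samples, and suppose that $z_0$ and all iterates are regular. Then:
\begin{enumerate}
\item Each $u^k$ satisfies all hard constraints, and $J(\cdot,p_k)$ has a local minimizer $u^*$ with
\begin{equation*}
|J(u^k,p_k)-J(u^*,p_k)|+\|u^k-u^*\|^2\le Ch/r^3 .
\end{equation*}
\item Each sample satisfies $n_k\le1+C\sqrt{rN}$.
\item With $V=\sum_{k=1}^{K-1}|w_k-w_{k-1}|$,
\begin{equation}\label{eq:main}
\sum_{k=1}^Kn_k\le K+Cr\,[K+N(1+V)] .
\end{equation}
\item Suppose the disturbance is random and the hypotheses hold almost surely. Let $\mathcal F_k$ be a filtration for which $z_0,w_0,\dots,w_{k-1}$ are $\mathcal F_k$-measurable. Then \eqref{eq:main} holds in expectation with
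\begin{equation*}
V=\textstyle\sum_{k=1}^{K-1}\mathbb E\,\big|\mathbb E[w_k-w_{k-1}\,|\,\mathcal F_k]\big| .
\end{equation*}
\end{enumerate}
Under Assumption~\ref{a:sosc}, with $\alpha,M$ from Theorem~\ref{t:reg} and $r$ small, the regularity hypothesis holds whenever $p_0,\dots,p_K\in\cP$.
\end{thm}
\begin{proof}
See appendix.
\end{proof}

By Proposition~\ref{p:step}, any sample can serve as the initial one. If the disturbance has bounded variation per unit time, every window of $K\ge N$ samples therefore costs $1+O(r)$ recursions per sample, uniformly in $h$. All but a fraction $O(r)$ of those samples use exactly one. Part~4 extends this in expectation to bounded disturbances that are a martingale plus a drift of bounded rate, whose variation may diverge as $h\to0$.

\begin{rmk}
Regularity is used only at the iterates. The theorem thus applies to a single branch of local minimizers even if other KKT points violate Assumption~\ref{a:sosc}. It also applies to hard state constraints, but then regularity is a hypothesis on the run. It cannot be automatic, since a disturbance can make the OCP infeasible.
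\end{rmk}

The norm in Part~1 gives the applied input only the weight $h$. The next result shows that the applied inputs still satisfy the usual MPC performance inequality, up to $O(h\ln(1/h))$ per unit time for fixed $r$.

\begin{cor}\label{c:cost}
In the setting of Theorem~\ref{t:main}, let $\rho<\infty$. Suppose that for each computed terminal state $\xi_N$ some $v\in U$ gives a successor $\xi^+=\xi_N+hf(\xi_N,v)$ with $c(\xi^+)\le0$ and
\begin{equation*}
\ell_f(\xi^+)-\ell_f(\xi_N)+h\ell(\xi_N,v)\le C_fh^2 .
\end{equation*}
Put $\ell_k^{\rm cl}=\ell(p_k,u_0^k)+\rho\sum_j\max(0,c^j(p_{k+1}))$. Then, with $\bar r$ and $C$ now depending also on $\rho$ and $C_f$,
\begin{multline*}
h\sum_{k=0}^{K-1}\ell^{\rm cl}_k\le J(z_0)-J(z_K)+Ch\sum_{k=0}^{K-1}|w_k|\\
+C(1+Kh)\,r^{-3}h\ln(1/h).
\end{multline*}
\end{cor}
\begin{proof}
See appendix.
\end{proof}

\section{An example}\label{s:ex}
For Algorithm~\ref{alg}, neither the averaging nor the term $V$ can be removed. Take a scalar state and input with $f=0$, $\ell_0=\ell_f=0$, $R=\rho=1$, $c(\xi)=\xi$ and $\cP=[-1,1]$. Both assumptions hold. Starting from $z_0=0$, the input sequence remains zero.

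For $|p|\le h$, equation \eqref{eq:lam} gives $\lambda_a\in[h/4,3h/4]$, so $\omega_a\ge h/6$ for all $N$ state constraints. Hence
\begin{equation*}
\|(0,\delta p)\|_z\ge\sqrt N\,h|\delta p|/(6\mu).
\end{equation*}
Each step has local norm at most $r$. Moving $p$ between $0$ and $h$ therefore takes at least $r^2\sqrt N/6$ steps. The choice $w_0=1$ shows that the order $\sqrt N$ in Part~2 is attained. The bounded disturbance $w_k=(-1)^k$ forces this cost at every sample.

\section{Conclusions}\label{s:con}
Under a second order condition, and for bounded states and disturbances of bounded variation per unit time, MPC with penalized state constraints can be kept within $O(h)$ of local optimality at an average cost of nearly one Riccati recursion per sample. This holds although the number of stages grows as $1/h$ and the LICQ may fail.

The analysis is asymptotic and assumes exact arithmetic, and no numerical study has been made. It remains open whether another method achieves the same accuracy with a fixed number of recursions at every sample, and which conditions on the plant guarantee regularity for hard state constraints.

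\appendix
Constants $C$ depend only on the data in Assumption~\ref{a:smooth} and on $T,R,\alpha,M,\bar w$. By \eqref{eq:scale}, $h^2\le\mu\le h^{3/2}$ and $q\mu\le C\mu/h\le Cr^3$. Thus $h$ and $q\mu$ are as small as we wish once $r$ is small.

The derivatives of orders one to three of $F$ and of $c_a$, $a\in S$, are bounded by $C$ on $Z$ in the norm $\|\cdot\|$. To see this, let $x_i$ be the $j$th derivative of $\xi_i$ in a unit direction $d$. Since $f$ is affine in the input, induction on $j$ gives
\begin{equation*}
|x_{i+1}|\le(1+Ch)|x_i|+Ch(1+|\delta u_i|).
\end{equation*}
As $h\sum_i|\delta u_i|\le\sqrt T$, Gronwall's inequality bounds $x_i$. Mixed derivatives follow by polarization.

\subsection{Local estimates}
\begin{lem}\label{l:third}
There is $r_1>0$ such that, if $z$ is regular and $\|d\|_z\le r_1$, then $z'=z+d$ lies in the domain of $\Phi$ and, for all $e$,
\begin{equation*}
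\tfrac12\|e\|_z\le\|e\|_{z'}\le2\|e\|_z,\quad |D^3\Phi(z')[e,e,e]|\le C\mu\|e\|_z^3 .
\end{equation*}
\end{lem}
\begin{proof}
For a hard constraint $\omega_a/\mu=1/|c_a|$. The input bounds are affine, so $z'\in Z$ if $r_1<1$. Since $\sum_S\omega_a\le M$ and $\|d\|^2\le\mu r_1^2$, for small $r_1$ and all $a$ we have
\begin{equation*}
\omega_a|c_a(z')-c_a(z)|/\mu\le r_1+Cr_1^2\le1/4 .
\end{equation*}
Hence hard constraints remain strictly satisfied. By \eqref{eq:sc}, the values at $z'$ obey $\frac45\omega_a\le\omega_a'\le\frac43\omega_a$ and $\lambda_a'\le2\lambda_a$. Moreover,
\begin{equation*}
\sum_a\frac{\omega_a}\mu|(Dc_a(z')-Dc_a(z))[e]|\le\frac{C\|d\|\|e\|}\mu\le Cr_1\|e\|_z .
\end{equation*}
These bounds give the norm equivalence. Finally, by the chain rule and \eqref{eq:sc}, with $t_a'$ evaluated at $z'$, the third derivative is at most
\begin{equation*}
C\|e\|^3+C\|e\|^2\sum_{a\in S}\omega_a'|t_a'(e)|+2\mu\sum_a|t_a'(e)|^3 .
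\end{equation*}
Each term is at most $C\mu\|e\|_{z'}^3$.
\end{proof}

Let $\eps=\res(z)$. Represent the restriction of $D\Phi(z)/\mu$ to $\{\delta p=0\}$ by a vector $e$ of that subspace, in the inner product of $\|\cdot\|_z$. Set $\eta_a=t_a(e)$. A functional that vanishes on the subspace depends only on $\delta p$. So there is a unique $g=g(z)$ such that, for all $d$,
\begin{equation}\label{eq:rep}
D\Phi(z)[d]=g^T\delta p+\langle e,d\rangle+\sum_a\eta_a\omega_aDc_a[d].
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. We have $\|e\|\le\eps\sqrt\mu$, $\sum_a\eta_a^2\le\eps^2$, and
\begin{equation}\label{eq:g}
|D\Phi(z)[d]-g^T\delta p|\le\mu\eps\|d\|_z .
\end{equation}

Put $\tilde\lambda_a=\lambda_a-\eta_a\omega_a$. Let $\tilde\lambda_i$ collect these values for the state constraints of stage $i$, and $\tilde\lambda_i^\pm$ for its input bounds. Define
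\begin{align*}
\pi_N&=\nabla\ell_f(\xi_N)+\nabla c(\xi_N)^T\tilde\lambda_N,\\
\pi_i&=(I+h\nabla_\xi f)^T\pi_{i+1}+h\nabla\ell_0(\xi_i)+\nabla c(\xi_i)^T\tilde\lambda_i ,
\end{align*}
and $b_i=G(\xi_i)^T\pi_{i+1}$, $\sigma_i=(\tilde\lambda_i^+-\tilde\lambda_i^-)/h$. For $\delta p=0$, \eqref{eq:rep} reads
\begin{equation}\label{eq:stat}
Ru_i+b_i+\sigma_i=e_i .
\end{equation}
Let $\bar u_i$ minimize $\frac12v^TRv+b_i^Tv$ over $U$.

\begin{lem}\label{l:mult}
If $p\in\cP$, $\sum_S\lambda_a\le M$ and $\eps\le1/2$, then
\begin{enumerate}
\item $|g|\le C$ and $X(d)\le C\|d\|$ for all $d$;
\item $|\psi_a(c_a(z))|\le C\mu\ln(1/h)\le Ch$ for $a\notin S$;
\item $\sum_i|\bar u_{i+1}-\bar u_i|\le C$ and $\|u-\bar u\|^2\le C\mu/h$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\frac12\lambda_a\le\tilde\lambda_a\le\frac32\lambda_a$. Taking $\delta u=0$ in \eqref{eq:rep} bounds $g$. By Gronwall's inequality, $\pi$ and $b$ are bounded and have variation at most $C$. So does $\bar u$, which is a Lipschitz function of $b$. By \eqref{eq:stat}, $\|\sigma\|\le C$.

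Of two opposite input bounds, one has slack at least $1$ and hence multiplier at most $\mu$. Both multipliers are therefore at most $2h|\sigma_i|+3\mu$. The Cauchy--Schwarz inequality now bounds $X$. Also, the slacks $\mu/\lambda_a$ of the input bounds lie in $[\mu/C,2]$, which gives the second claim.

Finally, the optimality of $\bar u$ and \eqref{eq:stat} give
\begin{align*}
\langle R(u-\bar u),u-\bar u\rangle&\le\langle e,u-\bar u\rangle+\langle\sigma,\bar u-u\rangle\\
&\le\sqrt\mu\,\|u-\bar u\|+\textstyle\sum_{a\notin S}\tilde\lambda_a|c_a(z)| .
\end{align*}
The last sum is at most $\frac32q\mu$.
\end{proof}

The second part of the next lemma holds on a ball of fixed radius, far beyond the reach of the local norm.

\begin{lem}\label{l:growth}
There are $\beta,\delta_0,\eps_0>0$ such that the following hold for small $r$. Let $z$ be regular with $\eps=\res(z)\le\eps_0$. Then for all $d$,
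\begin{equation}\label{eq:coer}
D^2\Phi(z)[d,d]+\beta|\delta p|^2\ge\tfrac\alpha2\,\mu\|d\|_z^2 .
\end{equation}
If $z'=z+d\in Z$ and $\|d\|\le\delta_0$, then
\begin{equation}\label{eq:sub}
\Phi(z')\ge\Phi(z)+g^T\delta p-\beta|\delta p|^2-C\mu\eps^2 .
\end{equation}
If in addition $\delta p=0$, then
\begin{equation}\label{eq:J}
J(z')\ge J(z)+\tfrac\alpha8\|d\|^2-C\mu/h .
\end{equation}
\end{lem}
\begin{proof}
The form $D^2L$ is bounded, and $X(\delta u,0)\le X(d)+C|\delta p|$. So \eqref{eq:reg} and Young's inequality give, for some $\beta$,
\begin{equation}\label{eq:ext}
D^2L[d,d]+2MX(d)^2\ge\tfrac\alpha2\|d\|^2-\beta|\delta p|^2 .
\end{equation}
We have $X(d)^2\le q\mu^2\sum_at_a(d)^2$ and $2Mq\mu\le1/2$. With \eqref{eq:hess} this proves \eqref{eq:coer}.

Let $\tau_a=\omega_a|c_a(z')-c_a(z)|/\mu$ and $Y=\mu\sum_a\tau_a$. Taylor's theorem gives
\begin{equation*}
\textstyle\sum_a\big|\,\omega_a|Dc_a[d]|-\mu\tau_a\big|\le C\|d\|^2 .
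\end{equation*}
Hence $|X(d)-Y|\le C\|d\|^2$, and $Y\le C\delta_0$ by Lemma~\ref{l:mult}. Expand $L$ to second order, using \eqref{eq:rep} for the linear term and \eqref{eq:ext} for the quadratic term:
\begin{multline*}
L(z')-L(z)\ge g^T\delta p+(\tfrac\alpha4-C\eps-C\delta_0)\|d\|^2-\eps\sqrt\mu\|d\|\\
-\beta|\delta p|^2-2MY^2-\mu\textstyle\sum_a|\eta_a|\tau_a .
\end{multline*}
For small $\eps_0$ and $\delta_0$ it follows that
\begin{multline}\label{eq:L}
L(z')-L(z)\ge g^T\delta p+\tfrac\alpha8\|d\|^2-\beta|\delta p|^2-C\mu\eps^2\\
-2MY^2-\mu\textstyle\sum_a|\eta_a|\tau_a .
\end{multline}

By \eqref{eq:lower}, $\Phi(z')-\Phi(z)\ge L(z')-L(z)+\mu\sum_a\varphi(\tau_a)$. We use half of this sum for each of the last two terms in \eqref{eq:L}. First, $\varphi(\tau)\ge\frac14\min(\tau,\tau^2)$, so $|\eta|\tau\le\frac12\varphi(\tau)+2\eta^2$ whenever $|\eta|\le1/8$. Second, Jensen's inequality gives
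\begin{equation*}
\frac\mu2\sum_a\varphi(\tau_a)\ge\frac{q\mu}2\varphi\Big(\frac Y{q\mu}\Big)\ge\frac{Y^2}{4(q\mu+Y)}\ge2MY^2,
\end{equation*}
because $q\mu+Y$ is small. This proves \eqref{eq:sub}.

By \eqref{eq:gap}, $J(z)\le L(z)+q\mu$ and $\omega_a|c_a(z)|\le\mu$, while
\begin{equation*}
J(z')-L(z')\ge\textstyle\sum_a\omega_a|c_a(z')|\ge Y-q\mu .
\end{equation*}
The last two terms of \eqref{eq:L} total at most $(2MY+\eps)Y\le Y$ in absolute value. This proves \eqref{eq:J}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:step}}
We fix $C_0$ below and then take $r$ small. By \eqref{eq:coer}, the matrix in \eqref{eq:pc} is positive definite and
\begin{equation*}
\|(\delta u^{\rm c},0)\|_z\le\tfrac2\alpha\res(z)\le r/2 .
\end{equation*}
Also $\|\theta d^{\rm p}\|_z\le r$, with equality for a truncated step. This gives both bounds on $\|d\|_z$, so Lemma~\ref{l:third} applies along the step.

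For any $e$ with zero parameter component, \eqref{eq:pc} gives $D\Phi(z)[e]+D^2\Phi(z)[d,e]=0$. By Lemma~\ref{l:third} and polarization,
\begin{equation*}
|D\Phi(z+d)[e]|\le C\mu(2r)^2\|e\|_{z+d}.
\end{equation*}
This $C$ comes from Lemma~\ref{l:third} alone, and we take $C_0=4C$. \sqr

\subsection{The work in one sample}
With $\beta$ from Lemma~\ref{l:growth}, put $\hat\Phi=\Phi+\frac\beta2|p|^2$ and $\hat g=g+\beta p$. Define
\begin{align*}
B(z',z)&=\hat\Phi(z')-\hat\Phi(z)-\hat g(z)^T(p'-p)\\
&=\Phi(z')-\Phi(z)-g(z)^T(p'-p)+\tfrac\beta2|p'-p|^2 .
\end{align*}

\begin{lem}\label{l:call}
Under the hypotheses of Theorem~\ref{t:main}, $n_k\le1+C\sqrt{r/h}$, $\|z_k-z_{k-1}\|\le C\sqrt h$, and
\begin{equation}\label{eq:count}
\frac{\alpha h^2}{32r}(n_k-1)\le B(z_k,z_{k-1})+Ch^2 .
\end{equation}
\end{lem}
\begin{proof}
By Proposition~\ref{p:step}, all iterates have residual at most $C_0r^2$. Consider a step from $z$ to $z'=z+d$ and expand $\hat\Phi$ about either endpoint. By \eqref{eq:g}, the first derivative along $d$ differs from $\hat g^T\delta p$ by at most $C\mu r^3$. By Lemma~\ref{l:third}, the second derivative along $d$ varies by at most $C\mu r^3$ on the segment. So \eqref{eq:coer} gives
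\begin{equation*}
\min\{B(z',z),B(z,z')\}\ge\tfrac\alpha4\mu\|d\|_z^2-C\mu r^3 .
\end{equation*}
Recall that $\mu r^3=h^2$. The right side is always at least $-Ch^2$. For a truncated step and small $r$ it is at least $m=\alpha h^2/(32r)$.

Let $z^0=z_{k-1},z^1,\dots$ be the iterates of sample $k$. If $p_k=p_{k-1}$ there is one step and the lemma follows. Otherwise, let $s_j$ and $\gamma_j$ be the components of the parameter of $z^j$ and of $\hat g(z^j)$ along the unit vector from $p_{k-1}$ to $p_k$. The $s_j$ increase, and each truncated step satisfies
\begin{multline*}
(\gamma_{j+1}-\gamma_j)(s_{j+1}-s_j)\\
=B(z^{j+1},z^j)+B(z^j,z^{j+1})\ge2m .
\end{multline*}
So the $\gamma_j$ increase along truncated steps. They are bounded by Lemma~\ref{l:mult}, and $|p_k-p_{k-1}|\le Ch$. By the Cauchy--Schwarz inequality there are at most $C\sqrt{h/m}$ truncated steps. This bounds $n_k$, and $\|z_k-z_{k-1}\|\le2r\sqrt\mu\,n_k\le C\sqrt h$.

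Finally, summing over $j=0,\dots,n_k-1$,
\begin{equation*}
B(z_k,z_{k-1})=\sum_jB(z^{j+1},z^j)+\sum_j(\gamma_j-\gamma_0)(s_{j+1}-s_j).
\end{equation*}
All steps but the last are truncated. Hence the second sum is nonnegative and the first is at least $(n_k-1)m-Ch^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
The function $J(\cdot,p_k)$ is lower semicontinuous, so it has a minimizer $u^*$ on the closed ball of radius $\delta_0$ about $u^k$. By \eqref{eq:J},
\begin{equation*}
J(u^k,p_k)-J(u^*,p_k)+\tfrac\alpha8\|u^k-u^*\|^2\le C\mu/h .
\end{equation*}
The difference of costs is nonnegative. For small $r$ the point $u^*$ is thus interior to the ball, and hence a local minimizer. This proves Part~1. Part~2 is in Lemma~\ref{l:call}.

For Part~3, split off the first stage:
\begin{equation*}
\Phi(u,p)=A(u_0,p)+W(u_1,\dots,u_{N-1},\xi_1).
\end{equation*}
Here $A$ is $h\ell(p,u_0)$ plus the barriers of the bounds on $u_0$. All state constraints belong to $W$. Write $\Phi_k,A_k,W_k,g_k$ for the values at $z_k$, and note that $\xi_1=p_{k+1}-hw_k$ at $z_k$. For $k\ge1$ define
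\begin{equation*}
E_k=\Phi_k-W_{k-1}=A_{k-1}+\Phi_k-\Phi_{k-1}.
\end{equation*}
The quantity $E_k/h$ is a running cost plus a rate of change of the value, that is, a discrete Hamiltonian. Lemma~\ref{l:mult} gives $|A_{k-1}|\le Ch$. By Lemma~\ref{l:call} we may apply \eqref{eq:sub} between $z_{k-1}$ and $z_k$ in both directions, which gives $|\Phi_k-\Phi_{k-1}|\le Ch$. Hence
\begin{equation}\label{eq:E}
|E_k|\le Ch,\qquad B(z_1,z_0)\le Ch .
\end{equation}

Let $1\le k<K$. We compare $z_k$ with a point that has the current first input and the previous tail. For small $h$ the contraction principle gives $p'$ with $|p'-p_k|\le Ch$ and
\begin{equation*}
p'+hf(p',u_0^k)=p_k-hw_{k-1}.
\end{equation*}
The right side is the state $\xi_1$ of $z_{k-1}$. By \eqref{eq:loop},
\begin{equation}\label{eq:back}
p'-p_k=-(p_{k+1}-p_k)+h(w_k-w_{k-1})+O(h^2).
\end{equation}
Set $z'=((u_0^k,u_1^{k-1},\dots,u_{N-1}^{k-1}),p')$. Its trajectory from stage one onwards is that of $z_{k-1}$, so
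\begin{equation*}
\Phi(z')=A(u_0^k,p')+W_{k-1}\le A_k+W_{k-1}+Ch^2 .
\end{equation*}
Also $\|z'-z_k\|\le C\sqrt h\le\delta_0$ and $\mu\,\res(z_k)^2\le Ch^2$. Applying \eqref{eq:sub} at $z_k$ and inserting \eqref{eq:back} yields
\begin{multline*}
-g_k^T(p_{k+1}-p_k)\le W_{k-1}-W_k\\
-hg_k^T(w_k-w_{k-1})+Ch^2 .
\end{multline*}
Adding $\Phi_{k+1}-\Phi_k+\frac\beta2|p_{k+1}-p_k|^2$ gives the key inequality
\begin{multline}\label{eq:key}
B(z_{k+1},z_k)\le E_{k+1}-E_k\\
-hg_k^T(w_k-w_{k-1})+Ch^2 .
\end{multline}
Now sum \eqref{eq:count} over $k$ and use \eqref{eq:E} and \eqref{eq:key}:
\begin{multline*}
\frac{\alpha h^2}{32r}\sum_{k=1}^K(n_k-1)\le Ch+CKh^2\\
-h\sum_{k=1}^{K-1}g_k^T(w_k-w_{k-1}).
\end{multline*}
Since $|g_k|\le C$ and $1/h=N/T$, this proves Part~3. The vector $g_k$ is determined by $z_k$, so it is $\mathcal F_k$-measurable. Taking expectations and conditioning each term of the last sum on $\mathcal F_k$ proves Part~4.

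For the final statement, all intermediate parameters lie in $\cP$ by convexity. An iterate with residual at most $C_0r^2\le1/2$ is regular by Theorem~\ref{t:reg}. The next iterate then has the same residual bound by Proposition~\ref{p:step}, and the claim follows by induction. \sqr

\subsection{Proof of Theorem~\ref{t:reg}}
We use the standard compactness argument for Legendre forms \cite{bs}. Since $\lambda_a<\rho h$ on $S$, we always have $\sum_S\lambda_a\le\rho Tn_c$. We apply Lemma~\ref{l:mult} with this bound.

Suppose the theorem is false. Then for each large integer $l$ there are $r\le1/l$, values $h,\mu$ satisfying \eqref{eq:scale}, a point $z$ with $p\in\cP$ and $\res(z)\le1/2$, and a unit vector $d=(\delta u,0)$ such that
\begin{equation}\label{eq:contra}
D^2L[d,d]+l\,X(d)^2<1/l .
\end{equation}
As $D^2L$ is bounded, $X(d)\to0$.

Regard all sequences as step functions on $[0,T]$, and let $\zeta_i=D\xi_i[d]$. The adjoint of $L$ differs from $\pi$ by $o(1)$ uniformly, because $\sum_S|\tilde\lambda_a-\lambda_a|\le\rho h\sqrt q\to0$. Pass to a subsequence along which $p$ converges, $u$ and the state multiplier densities $\lambda_i/h$ converge weakly$^*$ in $L^\infty$, and $\delta u$ converges weakly in $L^2$ to some $v$.

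The increments of $\xi,\pi,\zeta$ over a time $s$ are at most $C\sqrt{s+h}$. By the Arzel\`a--Ascoli theorem we may assume that these functions converge uniformly. Since $f$ is affine in the input, the limits solve the state, adjoint and linearized equations.

Next, $b$ converges uniformly, so $\bar u$ converges uniformly to the minimizer of $H$ over $U$. By Lemma~\ref{l:mult}, $u$ converges to the same limit in $L^2$. By \eqref{eq:stat}, $\sigma\to-\nabla_vH$ in $L^2$. By \eqref{eq:gap},
\begin{equation*}
0\le\textstyle\sum_{a\in S}(\chi_a(c_a)-\lambda_ac_a)\le q\mu\to0 .
\end{equation*}
The limit density $\nu$ lies in $[0,\rho]$ componentwise, and it therefore satisfies $\nu^jc^j=\rho\max(0,c^j)$. So the limit is a KKT point.

We have $X(d)\ge\frac23\sum_j\int_0^T|\sigma^j\delta u^j|\,dt$. The products $\sigma^j\delta u^j$ converge weakly in $L^1$ to $-v^j\partial H/\partial v^j$, which must therefore vanish. Thus $v$ is a direction covered by Assumption~\ref{a:sosc}, or is zero.

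Written with the adjoint, $D^2L[d,d]$ is the discrete version of $Q$. Apart from $\int\delta u^TR\,\delta u\,dt$, each of its terms contains at most one factor that does not converge uniformly, and that factor converges weakly. These terms therefore converge to the corresponding terms of $Q(v)$. If $v=0$, then $\liminf D^2L[d,d]\ge\lambda_{\min}(R)>0$. If $v\ne0$, weak lower semicontinuity gives $\liminf D^2L[d,d]\ge Q(v)>0$. Both cases contradict \eqref{eq:contra}. \sqr

\subsection{Proof of Corollary~\ref{c:cost}}
Put $\Lambda=\mu\ln(1/h)$. For $a\in S$, \eqref{eq:psi} gives $\psi_a\le\chi_a+\mu\ln(\rho h/\mu)$. For small $r$ we have $\rho h\ge2\mu$, and the choices $\lambda=\mu$ and $\lambda=\rho h-\mu$ give $\psi_a\ge\chi_a-C\mu$ on bounded sets. With Lemma~\ref{l:mult}, it follows that $|\psi_a-\chi_a|\le C\Lambda$ at $z_k$ for every $a$. So $|\Phi_k-J(z_k)|\le C\Lambda/h$.

Take $v$ from the hypothesis and consider the shifted point
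\begin{equation*}
z'=((u_1^k,\dots,u_{N-1}^k,(1-h)v),\ p_{k+1}-hw_k).
\end{equation*}
Its last input has slack at least $h$, and the factor $1-h$ changes the unsmoothed cost by $O(h^2)$. The terminal condition therefore gives $\Phi(z')\le\Phi_k-h\ell^{\rm cl}_k+C\Lambda$.

By Part~3 of Lemma~\ref{l:mult} and by Lemma~\ref{l:call}, $\|z'-z_{k+1}\|^2\le C\mu/h\le\delta_0^2$. Applying \eqref{eq:sub} at $z_{k+1}$ yields
\begin{equation*}
\Phi_{k+1}\le\Phi_k-h\ell_k^{\rm cl}+Ch|w_k|+C\Lambda .
\end{equation*}
Summing over $k$ and replacing $\Phi$ by $J$ at both ends completes the proof. \sqr

\end{document}
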